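# SPOT VOLATILITY FROM OPTIONS AND RETURNS: THE JOINT MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

We study estimation of the spot variance from one cross-section of options, with time to maturity $T$, strike mesh $\Delta\ll\sqrt T$ and proportional observation errors, together with $n$ noise-free past returns. The variance is a bounded semimartingale. The jumps have activity at most $r\in(0,2)$, and their intensity is $1/2$-Hölder in mean square. Risk premia are restricted only by a relative entropy bound. When $\Delta$ and $n$ are powers of $T$, we show that the minimax rate is, up to logarithmic factors,

$$(T\wedge n^{-1})^{1-r/2}\ \vee\ \Big[n^{-1/4}\wedge\big(\sqrt{\Delta}\,T^{-1/4}\vee T^{1-3r/8}\big)\Big].$$

For every $r\neq3/2$ there is an open set of designs on which this rate is faster, by a power of $T$, than the best rate from either source alone. The gain arises because no-arbitrage lets the source with the finer resolution remove part of the jump bias of the other, with no stable-like assumption on the jumps. One estimator attains the rate, up to logarithms, without knowledge of $r$. Where the term $T^{1-3r/8}$ is decisive, we also find the exact logarithmic factor. Under additional conditions we prove a feasible Central Limit Theorem.

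*AMS subject classifications:* Primary 62C20, 62M09; secondary 60F05, 91G20.

*Keywords and phrases:* high-frequency data, Itô semimartingale, jumps, minimax rate, no-arbitrage, options, spot volatility.

## 1. Introduction

Spot volatility can be measured from recent returns or from options that are about to expire. Each source has a finite resolution, below which it confuses jumps with diffusive moves. With $n$ returns per unit of time and jumps of activity $r$, the attainable error is of order
$$\rho^{hf}=n^{-1/4}\vee n^{-(1-r/2)}.$$
Todorov [14] introduced a nonparametric estimator based on options with time to maturity $T$ and strike mesh $\Delta$. For $r\le1$ and a wide strike range, its error is of order
$$\rho^{o}=e_T\vee T^{1-r/2},\qquad e_T=\sqrt\Delta\,T^{-1/4}.$$
The first term comes from the observation errors and the second from the jumps.

When both sources are available, [14] proposes averaging the two estimators with inverse-variance weights; see also [16]. Such an average is designed to inherit the better of the two rates. We ask whether this is all that the joint data can deliver.

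It is not. Our model has a bounded semimartingale variance, a jump intensity that is $1/2$-Hölder in mean square, noise-free returns, and a physical measure of bounded entropy relative to the risk-neutral one. We take $\Delta\asymp T^\alpha$ with $\alpha>1/2$ and $n\asymp T^{-\gamma}$ with $\gamma>0$. For all $r\in(0,2)$, the minimax rate is, up to logarithms,

$$\rho=(T\wedge n^{-1})^{1-r/2}\ \vee\ \Big[n^{-1/4}\wedge\big(e_T\vee T^{1-3r/8}\big)\Big].\tag{1.1}$$

For example, let $r=1$, $n=T^{-2}$ and $\Delta=T^2$. Each source alone gives $T^{1/2}$, and together they give $T^{5/8}$.

The gain comes from the jumps. Since the physical measure is absolutely continuous with respect to the risk-neutral one, a rate proved for risk-neutral returns also holds for observed returns. Small jumps measured in one market can therefore be subtracted from an estimator built in the other. For $r<3/2$ the gain comes from correcting options with returns. For $r>3/2$ it comes from correcting returns with options.

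We prove three further results.

- Where $T^{1-3r/8}$ determines (1.1), the exact minimax rate is $(T/|\ln T|)^{1-3r/8}$.
- If the jumps behind the returns are unrelated to those priced in the options, the rate falls back to $\rho^o\wedge\rho^{hf}$, up to logarithms.
- The corrected option estimator satisfies a feasible Central Limit Theorem (CLT) on equidistant strike grids when returns are frequent enough. The CLT of [14] needs $r\le1$ and $\alpha<5/2-r$. Ours allows all $r<2$ and $\alpha<5/2-3r/4$. It needs no upper bound on $\alpha$ if the Lévy density is at least of order $|z|^{-1-r}$ near zero.

The paper connects three lines of work.

The first extracts spot quantities from short-dated options. Our uncorrected option estimator is that of [14] with a tapered payoff, and Lemma 2 is a low-order, uniform relative of the expansions in [5, 15]. Bias reduction from options alone is studied in [17]. The use of out-of-the-money options to measure jumps follows [2, 13].

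The second uses returns alone. We borrow thresholding from [12] and the characteristic function estimator from [10, 11]. The bias corrections in [3, 10, 11] rely on stable-like small jumps, which we do not assume. Our lower bounds use the idea of Jacod and Reiss [9] of exchanging variance for jumps without changing the characteristic exponent at low frequencies.

The third exploits restrictions across the two markets, parametrically in [1] and nonparametrically in [6, 7]. The insight that the two markets must agree on the volatility of small and frequent moves is developed by Chong and Todorov [6], who use it to look for mispricing. To our knowledge, its use for bias correction and the rate (1.1) are new.

Section 2 presents the setting and the idea. Section 3 constructs the estimators. Section 4 gives the minimax results, and Section 5 contains the proofs.

## 2. Small Jumps in Options and Returns

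We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_s)_{s\in[0,2]})$ satisfying the usual conditions. The present is time $1$, and interest rates and dividends are zero. Under the risk-neutral measure $\mathbb Q$ the log-price is

$$x_s=x_0+\int_0^s a_t\,dt+\int_0^s\sqrt{V_t}\,dW_t+\int_0^s\!\!\int_{\mathbb R} z\,\tilde\mu(dt,dz).\tag{2.1}$$

Here $W$ is a Brownian motion, $\mu$ is the jump measure of $x$, and $\tilde\mu=\mu-\nu_t(dz)dt$ is its compensated version. The drift is $a_t=-V_t/2-\int(e^z-1-z)\nu_t(dz)$. We want to estimate $V_1$.

We write $x^c$ for the continuous martingale part of $x$, $\mathbb E_s$ for $\mathbb E^{\mathbb Q}(\cdot\,|\mathcal F_s)$, and $\nu(f)$ for $\int f\,d\nu$. The spot characteristic exponent is

$$\psi_s(u)=-\tfrac12(u^2+iu)V_s+\nu_s(\xi_u),\qquad \xi_u(z)=e^{iuz}-1-iu(e^z-1).$$

It satisfies

$$-\frac{2}{u^2}\Re\psi_s(u)=V_s+J_s(u),\qquad J_s(u)=\nu_s(g_u),\qquad g_u(z)=\frac{2(1-\cos uz)}{u^2}.\tag{2.2}$$

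Put $X=x_{1+T}-x_1$. In units of the spot price, the out-of-the-money option with log-moneyness $k$ costs
$$\kappa(k)=\mathbb E_1(e^X-e^k)^+\quad(k>0),\qquad \kappa(k)=\mathbb E_1(e^k-e^X)^+\quad(k\le0).$$
For $f\in C^2$ with compact support, the spanning formula of [4] reads

$$\mathbb E_1f(X)=f(0)+\int_{\mathbb R}(f''-f')(k)\,e^{-k}\kappa(k)\,dk.\tag{2.3}$$

The following informal calculation explains (1.1). Options reveal $V_1+J_1(u)$ for $u$ of order $T^{-1/2}$. The bias $J_1(u)$ has order $T^{1-r/2}$ and is due mainly to jumps of size about $\sqrt T$. If $nT\gg1$, such jumps are visible in the returns, and a window of length $h$ contains about $hT^{-r/2}$ of them. They determine $J_1(u)$ with relative error $(hT^{-r/2})^{-1/2}+\sqrt h$, where the second term reflects the changing intensity. The choice $h=T^{r/4}$ leaves an absolute error of $T^{1-3r/8}$.

If $nT\ll1$, the roles are reversed. Returns reveal $V_1+J_1(\sqrt n)$, and options measure $J_1(\sqrt n)$.

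## 3. Estimation from Options and Returns

### 3.1. The Observation Scheme

We observe the returns $Y_l=x_{l/n}-x_{(l-1)/n}$ for $l=1,\dots,n$. At time $1$ we also observe
$$\hat\kappa_j=\kappa(k_j)(1+\varepsilon_j),\qquad k_1<\dots<k_N.$$
The errors $\varepsilon_j$ are attached through a transition kernel from $(\Omega,\mathcal F_1)$. We use the same kernel to extend $\mathbb Q$ and the physical measure $\mathbb P$, which generates the data. All limits are for $T\downarrow0$.

### 3.2. Assumptions

Fix $R>1$ and $r\in(0,2]$.

**A1.** *We have $R^{-1}\le V\le R$ and $V_s=V_0+\int_0^sb_t\,dt+M_s$. Here $|b|\le R$, and $M$ is a square-integrable $\mathbb Q$-martingale with $d\langle M\rangle_s\le R\,ds$. Moreover $d\langle M,x^c\rangle_s=c_s\,ds$, where $c$ is adapted, $|c|\le R$, and $\mathbb E_1|c_s-c_1|\le R\sqrt{s-1}$ for $s\ge1$.*

**A2-r.** *We have $\nu_s(dz)=\lambda_s(z)F(dz)$, where $F$ is a deterministic measure and $\lambda$ is progressively measurable with $R^{-1}\le\lambda\le R$. For all $z$, all $s\le s'$ and all $y>0$,*
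$$\mathbb E_s\big(\lambda_{s'}(z)-\lambda_s(z)\big)^2\le R(s'-s),\qquad \int z^2e^{2|z|}F(dz)\le R,$$
$$m(y):=\int(z^2\wedge y^2)F(dz)\le Ry^{2-r}.$$

**A3.** *On $\mathcal F_1$ we have $\mathbb P\ll\mathbb Q$ and $\mathbb E^{\mathbb P}\ln(d\mathbb P/d\mathbb Q)\le R$.*

**A4.** *The grid is deterministic, with $\Delta/R\le k_{j+1}-k_j\le\Delta$ and $[-2,2]\subset[k_1,k_N]\subset[-R|\ln T|,R|\ln T|]$. Moreover $\Delta\asymp T^\alpha$ and $n\asymp T^{-\gamma}$, with $\alpha>1/2$ and $\gamma>0$.*

**A5.** *Given $\mathcal F_1$, the $\varepsilon_j$ are independent and centered, with fourth moments at most $R$.*

A1 allows leverage, and volatility jumps of any activity that may coincide with price jumps. A2 covers time-changed Lévy jumps and multifactor intensities with bounded semimartingale factors. Both $F$ and $\lambda$ are unknown, and for $r=2$ there is no restriction on jump activity. A3 is our only assumption on the physical dynamics.

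Unlike [14], we require bounded coefficients, because we want uniform results. The symbol $O_p$ refers to $\mathbb P$ and holds uniformly over all models satisfying the stated assumptions.

### 3.3. Correcting Options with Returns

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $v_\tau=\sqrt\tau\,|\ln\tau|$. For $f\in C^2$ supported in $[-1,1]$, the feasible version of (2.3) is

$$\hat\Pi(f)=f(0)+\sum_{j<N}\omega_j(f)\hat\kappa_j,\qquad \omega_j(f)=\int_{k_j}^{k_{j+1}}(f''-f')(k)e^{-k}dk.$$

For $q\ge1$ let $u=\sqrt{q/T}$ and $f_u(z)=e^{iuz}\chi(2z)$. With the convention $\ln0=0$, the uncorrected option estimator is
$$\hat V^o=-\frac2q\ln|\hat\Pi(f_u)|.$$

We estimate its bias from the returns that are too large to be diffusive. For $h$ a multiple of $1/n$, set

$$\hat J(h)=\frac1h\sum_{l>n(1-h)}G(Y_l),\qquad G(z)=g_u(z)\big(1-\chi(z/v_{1/n})\big).\tag{3.1}$$

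The window is chosen from the first half of the sample:

$$\hat\Lambda=u^2\sum_{l\le n/2}G(Y_l),\qquad \hat h=\frac1n\Big\lceil\frac{n}{3(1+\hat\Lambda)^{1/2}}\Big\rceil,\qquad \hat V=\hat V^o-\hat J(\hat h).\tag{3.2}$$

**Theorem 1.** *Assume A1–A5 with $r=2$. There is a constant $C_0=C_0(R)$ such that, for every sequence $q\ge1$ with $e^{C_0q}(e_T+\sqrt T)\to0$,*

$$\hat V-V_1=O_p\Big(e^{C_0q}\big(e_T+T+\sqrt{Tm(1/u)}\big)+u^{-1/2}m(1/u)^{3/4}+m(v_{1/n}\wedge u^{-1})\Big).\tag{3.3}$$

*In particular, if A2-r holds and $q$ is fixed, then*

$$\hat V-V_1=O_p\big(e_T+T^{1-3r/8}+(v_{1/n}\wedge\sqrt T)^{2-r}\big).\tag{3.4}$$

For any Lévy measure, the correction therefore replaces the bias bound $m(\sqrt T)$ by $T^{1/4}m(\sqrt T)^{3/4}$, plus the variance of the jumps that neither source resolves.

### 3.4. Correcting Returns with Options

Let $l_n=\lceil\sqrt n\rceil$ and $G^*(z)=g_{\sqrt n}(z)(1-\chi(z/v_T))\chi(2z)$. Define

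$$\hat V^{hf}=-2\ln\Big|\frac1{l_n}\sum_{l>n-l_n}e^{i\sqrt nY_l}\Big|,\qquad \tilde V=\hat V^{hf}-1_{\{nT\le1\}}\frac{\hat\Pi(G^*)}{T}.\tag{3.5}$$

The portfolio $\hat\Pi(G^*)$ holds no options near the money, where the observation errors are largest.

**Theorem 2.** *Under A1–A5, $\tilde V-V_1=O_p\big(n^{-1/4}+(v_{1/n}\wedge v_T)^{2-r}\big)$.*

### 3.5. Feasible CLT

For inference we shorten the window to $\check h=\lceil n\hat h/\ln n\rceil/n$. The two sources of error have estimated variances

$$\hat s_o^2=\frac{4}{q^2|\hat\Pi(f_u)|^2}\Big|\sum_{1<j<N}(\Re\omega_j(f_u))^2(\hat\kappa_j-\hat\kappa_{j-1})(\hat\kappa_j-\hat\kappa_{j+1})\Big|,\qquad \hat s_J^2=\frac1{\check h^2}\sum_{l>n(1-\check h)}G(Y_l)^2.$$

**Theorem 3.** *Fix $q\ge1$ and a model satisfying A1–A5, with $r\in(0,2)$ and $\gamma(1-r/2)>1-3r/8$. Let $k_{j+1}-k_j=\Delta$ for all $j$. Let the conditional variance of $\varepsilon_j$ be $\varsigma(k_j)^2$, where $\varsigma$ is an $\mathcal F_1$-measurable function that is continuous and positive at zero. Suppose that either*

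*(a) $\alpha<5/2-3r/4$, or*

*(b) $F(dz)\ge c|z|^{-1-r}dz$ near zero, for some $c>0$.*

*Then, under $\mathbb P$ and stably with respect to $\mathcal F_1$,*
$$\frac{\hat V^o-\hat J(\check h)-V_1}{(\hat s_o^2+\hat s_J^2)^{1/2}}\ \longrightarrow\ N(0,1),$$
*with a limit independent of $\mathcal F_1$.*

In case (b) the user need not know which of the two errors dominates.

## 4. Minimax Risk

Fix a design satisfying A4. Let $\mathcal G(r,R)$ be the class of models satisfying A1–A3 and A5.

A sequence $\rho_T$ is *achievable* if some estimator has error $O_p(\rho_T)$ uniformly on the class. It is a *lower bound* if, for some $c>0$,
$$\liminf_{T\downarrow0}\ \inf_{V'}\ \sup\ \mathbb P(|V'-V_1|\ge c\rho_T)>0,$$
where the infimum is over all estimators and the supremum is over the class. A sequence with both properties is the *minimax rate*. "Up to logarithms" means that each property holds after multiplying $\rho_T$ by some power of $|\ln T|$.

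Take $q=1$, and let $V^*$ be the point of the interval $[\tilde V-n^{-1/4}\ln n,\ \tilde V+n^{-1/4}\ln n]$ closest to $\hat V$. This estimator uses neither $r$ nor $R$.

**Theorem 4.** *Let $r\in(0,2)$, and let $R$ exceed a constant depending on $r$.*

*(a) Up to logarithms, the minimax rate on $\mathcal G(r,R)$ is $\rho$ in (1.1). Moreover $V^*-V_1=O_p(\rho\,|\ln T|^2)$.*

*(b) Suppose that*
$$\frac\gamma4<1-\frac{3r}8<\min\Big\{\frac\alpha2-\frac14,\ \gamma\Big(1-\frac r2\Big)\Big\}.$$
*Then the minimax rate is exactly $(T/|\ln T|)^{1-3r/8}$.*

*(c) On the subclass where $\nu_s$ is deterministic and constant in time, the minimax rate is, up to logarithms, (1.1) with $T^{1-r/4}$ in place of $T^{1-3r/8}$.*

*All the lower bounds hold with $\mathbb P=\mathbb Q$ and i.i.d. Gaussian $\varepsilon_j$.*

Thus risk premia satisfying A3 have no effect on the exponent of the rate.

To identify the source of the gain, let $\mathcal G^\circ(r,R)$ be the larger class in which A2-r is imposed separately on $[0,1)$ and on $[1,2]$, with possibly different $F$. In this class the returns and the options share the same volatility, but their jumps are unrelated.

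**Theorem 5.** *Let $r$ and $R$ be as in Theorem 4. Up to logarithms, the minimax rate on $\mathcal G(r,R)$ is $\rho^o$ from options alone and $\rho^{hf}$ from returns alone. On $\mathcal G^\circ(r,R)$, the minimax rate from both sources is $\rho^o\wedge\rho^{hf}$, up to logarithms.*

The two single-source rates are the expected benchmarks; compare [9, 14]. Comparing exponents shows that $\rho$ is polynomially smaller than $\rho^o\wedge\rho^{hf}$ in the following cases, where $\beta=\alpha/2-1/4$.

| Activity | Design | Exponent of $T$ in $\rho^o\wedge\rho^{hf}$ | Exponent of $T$ in $\rho$ |
|---|---|---|---|
| $r<3/2$ | $1<\gamma<4-\frac{3r}2$ and $\beta>\max\{\frac\gamma4,1-\frac r2\}$ | $\max\{\frac\gamma4,1-\frac r2\}$ | $\min\{\beta,1-\frac{3r}8,\gamma(1-\frac r2)\}$ |
| $r>3/2$ | $\gamma<1$ and $\beta<\min\{\frac\gamma4,1-\frac r2\}$ | $\max\{\beta,\gamma(1-\frac r2)\}$ | $\min\{\frac\gamma4,1-\frac r2\}$ |

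## 5. Proofs

Constants $C,c>0$ may change from line to line. Except in Section 5.4, they do not depend on the model. Throughout, $T$ is small.

### 5.1. Change of Measure and Auxiliary Results

By A3 and the data processing inequality, every event $A$ determined by $\mathcal F_1$ and the errors satisfies
$$\mathbb P(A)\ln\frac1{\mathbb Q(A)}\le R+\ln2.$$
Uniform bounds in $\mathbb Q$-probability are therefore uniform bounds in $\mathbb P$-probability. **We prove all upper bounds under $\mathbb Q$.**

In Lemmas 1–3 we take $s\in[0,1]$ and a small horizon $\tau$, and set $X_t=x_{s+t}-x_s$ for $t\le\tau$. In their proofs we relabel time $s$ as $0$. We write $\mathbb E$ for $\mathbb E_s$ and $\|\cdot\|$ for the conditional $L^2$ norm.

**Lemma 1.** *We have $|\mathbb E_sX_t|+\mathbb E_sX_t^2+\mathbb E_s(e^{X_t}-1)^2\le C\tau$, and*
$$\mathbb Q(|X_t|>y\,|\mathcal F_s)\le C\big(\tau m(y)/y^2+\tau^2\big),\qquad y\ge v_\tau/2.\tag{5.1}$$
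*Moreover, for $|k|\le3$ and $p=r\vee\frac32$,*
$$\kappa(k)\le C\big(\sqrt T\wedge T/|k|\big),\qquad\text{and}\qquad \kappa(k)\le CT|k|^{1-p}\ \text{ if }|k|\ge v_T/2.\tag{5.2}$$

*Proof.* The processes $a$, $V$, $\nu(z^2)$ and $\nu((e^z-1)^2)$ are bounded. The moment bounds follow, the last one by Gronwall's lemma. In particular $e^x$ is a martingale.

For (5.1), a jump larger than $y$ in absolute value occurs with probability at most $R\tau m(y)/y^2$. The drift and the compensator of these jumps contribute at most $C\tau(1+1/y)\le y/3$. By Chebyshev's inequality, the compensated smaller jumps exceed $y/3$ with probability at most $C\tau m(y)/y^2$. The continuous martingale exceeds $y/3$ with probability at most $2e^{-y^2/(18R\tau)}\le C\tau^2$.

The first bound in (5.2) follows from $\kappa(k)\le\mathbb E_1|e^X-1|$ and $\kappa(k)\le\mathbb E_1(e^X-1)^2/(4|e^k-1|)$. For the second, $|\kappa'(k)|\le e^k\mathbb Q(|X|>|k|\,|\mathcal F_1)$ almost everywhere. Integrate (5.1) from $|k|$ to $3$ and use $\kappa(\pm3)\le CT$. ∎

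**Lemma 2.** *Let $u\ge1$ and $q=u^2\tau$. Then*
$$\big|e^{-\tau\psi_s(u)}\mathbb E_se^{iuX_\tau}-1\big|\le Ce^{Cq}\sqrt\tau.\tag{5.3}$$
*If $s=1$, $\tau=T$ and $q\ge1$, then*
$$\Big|e^{q(V_1+J_1(u))/2}\,|\mathbb E_1e^{iuX}|-1\Big|\le Ce^{Cq}\big(T+\sqrt{Tm(1/u)}\big).\tag{5.4}$$

*Proof.* Put $\bar m=m(1/u)$. Since $|e^{iy}-1-iy|\le2|y|(|y|\wedge1)$, the Cauchy–Schwarz inequality gives
$$F(|\xi_u|)\le Cu^2(\sqrt{\bar m}+1/u).\tag{5.5}$$
Write $U_t=V_t-V_0$ and $\psi_t-\psi_0=-\frac12(u^2+iu)U_t+D_t$. By A1 and A2,
$$\|U_t\|\le C\sqrt t,\qquad\|D_t\|\le Cu^2(\sqrt{\bar m}+1/u)\sqrt t,\qquad\|\psi_t-\psi_0\|\le Cu^2\sqrt t.\tag{5.6}$$

The process $N_t=\exp(iuX_t-t\psi_0)$ is bounded by $e^{Cq}$. Itô's formula gives
$$dN_t=N_{t-}\big((\psi_t-\psi_0)dt+iu\,dx^c_t+dL_t\big),\qquad L_t=\int_0^t\!\!\int(e^{iuz}-1)\,d\tilde\mu.$$
Hence
$$\mathbb EN_t=1+\int_0^t\mathbb E[N_w(\psi_w-\psi_0)]\,dw=1+O(e^{Cq}\sqrt\tau),\qquad t\le\tau.\tag{5.7}$$
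This proves (5.3).

For (5.4), let $O(\eta)$ denote any term bounded by the right side of (5.4). Integration by parts gives
$$\mathbb E[N_tU_t]=\int_0^t\mathbb E\big[N_w\{(\psi_w-\psi_0)U_w+b_w+iuc_w\}\big]dw+\mathbb E\int_0^tN_{w-}\,d\langle L,M\rangle_w.$$
The first two terms in braces contribute $O(\eta)$, by (5.6). By A1 and (5.7), $\mathbb E[N_wc_w]=c_0+O(e^{Cq}\sqrt T)$, so the third contributes $iuc_0t+O(\eta)$. Since $\langle L,\bar L\rangle_t\le Ctu^2\bar m$, the Kunita–Watanabe inequality bounds the last integral by $Ce^{Cq}Tu\sqrt{\bar m}=O(\eta)$.

Thus $\mathbb E[N_tU_t]=iuc_0t+O(\eta)$. Inserting this and the bound on $D$ in (5.7), we get
$$\mathbb EN_T=1-\tfrac i4u^3c_0T^2+O(\eta).$$
The middle term is purely imaginary, and its squared modulus is at most $Cq^3T$. So $|\mathbb EN_T|=1+O(\eta)$, which is (5.4) by (2.2). ∎

**Lemma 3.** *Let $f\in C^2$ vanish on $[-v_\tau,v_\tau]$ and satisfy $|f'|+|f''|\le C$. Then*
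$$\big|\tau^{-1}\mathbb E_sf(X_\tau)-\nu_s(f)\big|\le C\big(m(v_\tau)+\tau+\sqrt\tau\,F(|f|)\big).$$

*Proof.* Write $v=v_\tau$. By Itô's formula, $\mathbb Ef(X_\tau)=\int_0^\tau\mathbb E\mathcal A_t\,dt$, where
$$\mathcal A_t=a_tf'(X_t)+\tfrac12V_tf''(X_t)+\int\big[f(X_t+z)-f(X_t)-zf'(X_t)\big]\nu_t(dz).$$
Both $\mathcal A_t$ and $\nu_t(f)$ are bounded. By (5.1), the event $A_t=\{|X_t|\le v/2\}$ fails with probability at most $C(m(v)+\tau^2)$.

On $A_t$ we have $\mathcal A_t=\int f(X_t+z)\nu_t(dz)$. There the remainder $f(X_t+z)-f(z)-X_tf'(z)$ vanishes for $|z|\le v/2$, and is at most $Cv^2$ in absolute value otherwise. Since $v^2F(|z|>v/2)\le4m(v)$,
$$\mathbb E\mathcal A_t=\mathbb E\nu_t(f)+\mathbb E[X_t1_{A_t}\nu_t(f')]+O(m(v)+\tau^2).$$

Now $|f'(z)|\le C|z|1_{\{|z|>v\}}$, so $F(|f'|)\le C\sqrt{m(v)}/v$ by Cauchy–Schwarz. Split $\nu_t=\nu_0+(\nu_t-\nu_0)$. The middle term is then at most
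$$CF(|f'|)\big(|\mathbb EX_t|+\mathbb E|X_t|1_{A_t^c}+\sqrt\tau\|X_t\|\big)\le C\frac{\sqrt{m(v)}}v\big(\tau+\sqrt{\tau m(v)}\big)\le C(m(v)+\tau).$$
Finally, $|\mathbb E\nu_t(f)-\nu_0(f)|\le C\sqrt\tau F(|f|)$ by A2. ∎

We will use the elementary bounds
$$0\le g_u(z)\le z^2\wedge4u^{-2},\qquad|g_u'(z)|\le2(|z|\wedge u^{-1}),\qquad|g_u''|\le2.$$
They show that Lemma 3 applies to $G$ with $\tau=1/n$, and to $G^*$ with $\tau=T$. They also give $J_s(u)\le4Rm(1/u)$.

**Lemma 4.** *Let $f\in C^2$ be supported in $[-1,1]$, with $|f''-f'|\le K$. Then*
$$\hat\Pi(f)-\mathbb E_1f(X)=\sum_j\omega_j(f)\kappa(k_j)\varepsilon_j+O(KTe_T^2)=O_p(KTe_T).$$
*If $f$ vanishes on $[-v_T,v_T]$, the left side is also $O_p\big(KT(v_T^{2-r}+T^{1/4})\big)$.*

*Proof.* Let $S$ be the union of the grid cells that meet the support of $f$, and let $\kappa_S=\sup_S\kappa$. The function $\kappa$ is continuous and monotone on each side of zero. Replacing $\kappa(k)$ by $\kappa(k_j)$ on each cell in (2.3) therefore costs at most $CK\Delta\kappa_S$. The error sum has conditional variance at most $CK^2\Delta^2\sum_{k_j\in S}\kappa(k_j)^2$.

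By the first bound in (5.2) and A4, these two quantities are at most $CK\Delta\sqrt T$ and $CK^2\Delta T^{3/2}$. This proves the first claim.

In the second case $S\subset\{|k|\ge v_T/2\}$. By the second bound in (5.2), the two quantities are at most
$$CKT\Delta v_T^{1-p}\qquad\text{and}\qquad CK^2T^2\Big(\Delta^2v_T^{2-2p}+\Delta\int_{v_T/2}^2k^{2-2p}dk\Big).$$
If $r>3/2$, use $\Delta\le v_T$. If $r\le3/2$, use also $\Delta|\ln T|\le\sqrt T$. ∎

### 5.2. Proof of Theorem 1

By Lemma 1, $|\mathbb E_1f_u(X)-\mathbb E_1e^{iuX}|\le CT$. Lemma 4 with $K=Cu^2$ and (5.4) then give
$$\hat V^o=V_1+J_1(u)+O_p\Big(e^{C_0q}\big(e_T+T+\sqrt{Tm(1/u)}\big)\Big).\tag{5.8}$$

It remains to bound $\hat J(\hat h)-J_1(u)$. Write $v=v_{1/n}$, and let $\mathbb E^l$ denote $\mathbb E_{(l-1)/n}$. For $n\ge6$, the window $\hat h$ is $\mathcal F_{1/2}$-measurable and at most $1/2$. Note also that $u^{-2}\le T$.

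Suppose first that $v>1/u$. We have $G\le4u^{-2}1_{\{|z|>v\}}$, and $m(y)/y^2$ is nonincreasing. So (5.1) gives $n\mathbb E^lG(Y_l)\le C(m(1/u)+u^{-2})$. Both $\hat J(\hat h)$ and $J_1(u)$ are then $O_p(m(1/u)+T)$, and (3.3) follows.

Now let $v\le1/u$, so that $1/n\le u^{-2}$. Put
$$B=F(g_u)\le4m(1/u),\qquad d=m(v)+u^{-2}.$$
Since $0\le g_u-G\le z^21_{\{|z|\le2v\}}$, Lemma 3 yields
$$\big|n\mathbb E^lG(Y_l)-J_{(l-1)/n}(u)\big|\le C(d+B/\sqrt n).\tag{5.9}$$

Let $h\le1/2$ be any $\mathcal F_{1/2}$-measurable window. Decompose
$$\hat J(h)-J_1(u)=\mathcal M+\mathcal R,\qquad\mathcal M=\frac1h\sum_{l>n(1-h)}\big(G(Y_l)-\mathbb E^lG(Y_l)\big).$$
From (5.9), A2 and $G^2\le4u^{-2}G$ we obtain
$$\mathbb E_{1/2}\hat J(h)\le C(B+d),\qquad\mathbb E_{1/2}\mathcal M^2\le\frac{C(B+d)}{u^2h},\qquad\mathbb E_{1/2}|\mathcal R|\le C(d+B\sqrt h).\tag{5.10}$$

Fix a large constant $K$. If $B\le Kd$, the first bound gives $\hat J(\hat h)-J_1(u)=O_p(d)$.

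If $B>Kd$, put $\Lambda=u^2B$, so that $K<\Lambda\le Cn$. By (5.9), each $n\mathbb E^lG(Y_l)$ lies in $[B/(2R),2RB]$. Thus $\hat\Lambda$ is the sum of a variable with values in $[c\Lambda,C\Lambda]$ and a martingale with variance at most $C\Lambda$.

It follows that $(1+\hat\Lambda)/\Lambda$ is tight. Its inverse is tight too. Indeed, for small $\epsilon$, the event $\{1+\hat\Lambda<\epsilon\Lambda\}$ is empty if $\Lambda\le1/\epsilon$, and otherwise has probability at most $C/\Lambda\le C\epsilon$.

Hence $\hat h$ has exact order $\Lambda^{-1/2}$ in probability, and (5.10) gives
$$\hat J(\hat h)-J_1(u)=O_p\big(d+B\Lambda^{-1/4}+u^{-1}B^{1/2}\Lambda^{1/4}\big)=O_p\big(d+u^{-1/2}B^{3/4}\big).$$
This proves (3.3). Inserting $m(y)\le Ry^{2-r}$ gives (3.4). ∎

### 5.3. Proof of Theorem 2

Let $s_n=1-l_n/n$. The exponential is $1$-Lipschitz on the left half-plane. So (5.3) and (5.6) show that, for $l>n-l_n$, the variable $\mathbb E^le^{i\sqrt nY_l}$ is within $Cn^{-1/4}$ of $\exp(\psi_{s_n}(\sqrt n)/n)$ in $L^2$. The latter is bounded away from zero. The martingale part of the average in (3.5) is $O_p(l_n^{-1/2})$, and $V_{s_n}-V_1=O_p(n^{-1/4})$. Hence
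$$\hat V^{hf}=V_1+J_{s_n}(\sqrt n)+O_p(n^{-1/4}).\tag{5.11}$$
Since $J_{s_n}(\sqrt n)\le Cn^{-(1-r/2)}$, this settles the case $nT>1$.

Let $nT\le1$. By A2, $J_{s_n}(\sqrt n)-J_1(\sqrt n)=O_p(n^{-1/4})$. Also $0\le J_1(\sqrt n)-\nu_1(G^*)\le C(m(v_T)+1/n)$. Lemmas 3 and 4 therefore give
$$T^{-1}\hat\Pi(G^*)=J_1(\sqrt n)+O_p\big(v_T^{2-r}+T^{1/4}+1/n\big).$$
As $T^{1/4}\le n^{-1/4}$, the result follows. ∎

### 5.4. Proof of Theorem 3

*The option error.* Write $\omega_j=\omega_j(f_u)=O(\Delta/T)$ and $\kappa_j=\kappa(k_j)$. The sums below involve only strikes with $|k_j|\le2$.

By (5.3) and (5.5), the $\mathcal F_1$-conditional law of $X/\sqrt T$ tends to $N(0,V_1)$. Together with the moment bound of Lemma 1, this gives, locally uniformly in $y$,
$$\kappa(\sqrt Ty)/\sqrt T\to\bar\kappa(y):=\int(\sqrt{V_1}z-|y|)^+\frac{e^{-z^2/2}}{\sqrt{2\pi}}dz.$$
Lemma 4, (5.4) and a Taylor expansion of the logarithm yield
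$$\hat V^o-V_1-J_1(u)=-\frac2qe^{qV_1/2}\sum_j(\Re\omega_j)\kappa_j\varepsilon_j+o_p(e_T)+O_p(T^{1-r/4}).$$
By (5.2) and dominated convergence, the conditional variance of the leading term, divided by $e_T^2$, tends to
$$\Sigma=4e^{qV_1}\varsigma(0)^2\int\cos^2(\sqrt qy)\,\bar\kappa(y)^2dy>0.$$
Since $(\Delta/T)^4\sum_j\kappa_j^4=O(e_T^6)$, Lyapunov's condition holds. The leading term is therefore $e_T\sqrt\Sigma\,Z_o$, where $Z_o$ is asymptotically standard normal given $\mathcal F_1$.

The product $(\hat\kappa_j-\hat\kappa_{j-1})(\hat\kappa_j-\hat\kappa_{j+1})$ has conditional mean $\kappa_j^2\varsigma(k_j)^2+(\kappa_j-\kappa_{j-1})(\kappa_j-\kappa_{j+1})$. The function $\kappa$ is Lipschitz with total variation $O(\sqrt T)$, so the second part contributes $O(e_T^6)$ to the sum in $\hat s_o^2$. The summands are conditionally $2$-dependent, so that sum has conditional variance $O(e_T^6)$. Thus $\hat s_o^2/e_T^2\to\Sigma$ in probability.

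*The jump error.* Write $h=\check h$ and keep the notation of Section 5.2. The condition on $\gamma$ gives $uv\to0$ and $d=o(T^{1-3r/8})$.

The argument after (5.10) shows that $\hat J(h)-J_1(u)=O_p(T^{1-3r/8}\sqrt{\ln n})$. The same bound holds for $\hat s_J$, because $\hat s_J^2\le4\hat J(h)/(u^2h)$ and $\hat\Lambda=O_p(u^r)$. In case (a) both quantities are $o_p(e_T)$. The theorem then follows, since the conditional law of the errors is the same under $\mathbb P$ and $\mathbb Q$.

In case (b), $B\asymp u^{r-2}$ and $F(G^2)\asymp u^{r-4}$. On an $\mathcal F_{1/2}$-measurable event of probability tending to one,
$$h\asymp u^{-r/2}/\ln n,\qquad s_J^2:=\nu_{1-h}(G^2)/h\asymp T^{2-3r/4}\ln n.$$
By (5.10), $\mathcal R=o_p(s_J)$. Lemma 3 applies to $u^2G^2$ and gives
$$n\mathbb E^lG(Y_l)^2=\nu_{(l-1)/n}(G^2)+o(u^{r-4}).$$
Also $n(\mathbb E^lG(Y_l))^2\le CB^2/n=o(u^{r-4})$. By A2, the predictable variance of $Z_J=\mathcal M/s_J$ therefore tends to $1$ in probability.

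The variables $G(Y_l)/(hs_J)$ are bounded by $C(hu^r)^{-1/2}\to0$. Chebyshev's inequality then gives $\hat s_J/s_J\to1$ in probability. The martingale CLT [8, Corollary 3.1] shows that the law of $Z_J$ given $\mathcal F_{1-h}$ tends to $N(0,1)$ in probability.

*Combination.* Put $\pi=e_T^2\Sigma/(e_T^2\Sigma+s_J^2)$. The statistic in the theorem equals $S=\sqrt\pi Z_o-\sqrt{1-\pi}\,Z_J+o_p(1)$. For an integrable $\mathcal F_1$-measurable $Z$, conditioning on $\mathcal F_1$ gives
$$\mathbb E^{\mathbb Q}[Ze^{i\theta S}]=\mathbb E^{\mathbb Q}\big[Z\exp(-\theta^2\pi/2-i\theta\sqrt{1-\pi}\,Z_J)\big]+o(1).$$

Both $\pi$ and $\sqrt{1-\pi}$ are uniformly Lipschitz in $\ln\Sigma$, and $Z_J$ is tight. Approximating $\Sigma$ by simple variables and using linearity in $Z$, we may treat $\Sigma$ as a constant. Then $\pi$ is $\mathcal F_{1-h}$-measurable.

Since $x_1=x_{1-}$ almost surely, the exponential is $\mathcal F_{1-}$-measurable. Moreover $\mathbb E_{1-h}Z\to\mathbb E^{\mathbb Q}(Z|\mathcal F_{1-})$ in $L^1$. We may therefore replace $Z$ by $\mathbb E_{1-h}Z$, and the limit is $e^{-\theta^2/2}\mathbb E^{\mathbb Q}Z$. Taking $Z$ to be $d\mathbb P/d\mathbb Q$ times a bounded variable proves the theorem. ∎

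### 5.5. Constructions for the Lower Bounds

**The testing argument.** Let $\mathbb P=\mathbb Q$ and let the $\varepsilon_j$ be i.i.d. $N(0,1)$. Let $W$, $\mu$ and a further Brownian motion $\widetilde W$ be independent, with $\mu$ a Poisson measure. Put $\Phi(y)=2+y\chi(4y)$. This function equals $2+y$ for $|y|\le1/4$ and takes values in $[3/2,5/2]$.

We compare two models, with a separation $\theta\to0$. In model 0, $V_s=\Phi(\widetilde W_{s\wedge1})$. For model 1 we use one of two shifts.

- *Level shift:* $V_s=\theta+\Phi(\widetilde W_{s\wedge1})$, and $\varphi=0$.
- *Ramp:* $V_s=\Phi(\widetilde W_{s\wedge1})$, and $\varphi(s)=\theta\,(1-(1-s)/\theta^2)^+$ on $[0,1]$.

A1 holds in every case. The jump compensators, specified below, are constant from time $1$ on.

Let $P^0_w$ be the law of the data in model 0 given $\widetilde W=w$. Let $P^1_w$ be their law in model 1 given $\widetilde W=w+\varphi$. When $|w_1|\le1/8$, the two values of $V_1$ differ by exactly $\theta$.

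**Lemma 5.** *If the total variation distance between $P_w^0$ and $P^1_w$ is at most $1/2$ whenever $|w_1|\le1/8$, then $\theta$ is a lower bound on any class containing both models.*

*Proof.* Fix an estimator. Let $\pi_j(w)$ be its probability of an error of at least $\theta/2$ in model $j$, given $\widetilde W=w$. Then $\pi_0(w)+\pi_1(w+\varphi)\ge1/2$ for $|w_1|\le1/8$. Since $\int_0^1\varphi'^2\le1$, the Cameron–Martin formula and Cauchy–Schwarz give $\mathbb E\pi_1(\widetilde W+\varphi)\le(e\,\mathbb E\pi_1(\widetilde W))^{1/2}$. So $\max_j\mathbb E\pi_j(\widetilde W)$ exceeds a positive absolute constant. ∎

Under $P_w^j$ the returns and the options are independent. It is therefore enough to bound the distance for each of them by $1/4$.

**Exchanging variance for jumps.** We use two Lévy densities,
$$F_r(z)=|z|^{-1-r}e^{-4|z|},\qquad F_*(z)=(1+z^2)^{-1}e^{-4|z|}.$$
Both satisfy the conditions on $F$ in A2-r when $R$ is large.

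Let $H$ be the real even Schwartz function with $\int e^{iuz}H(z)dz=-u^2\chi(u)/2$. Put $H_\delta(z)=\delta^{-3}H(z/\delta)1_{\{|z|\le1\}}$. Then
$$|H_\delta/F_r|\le C\delta^{r-2},\qquad\int H_\delta^2/F_r\le C\delta^{r-4}.\tag{5.12}$$
For $\theta\le c\delta^{2-r}$ with $c$ small, $F_r-\theta H_\delta$ therefore lies between $F_r/2$ and $2F_r$.

**Lemma 6.** *For each $K>0$ there is $A>0$ with the following property. Let $\tau\in\{T,1/n\}$ and $V\in[1,3]$, and suppose*
$$\delta\le\delta_\tau:=\sqrt{\tau/(A|\ln T|)},\qquad\theta\le c\delta^{2-r}.$$
*Let $p_0$ and $p_1$ be the densities of an increment of (2.1) of length $\tau$, with constant characteristics $(V,F_r)$ and $(V+\theta,F_r-\theta H_\delta)$. Then $\int(1+e^y)|p_1-p_0|(y)\,dy\le CT^K$.*

*Proof.* Fix a large integer $L$. Since $H$ decays rapidly,
$$\int(e^{iuz}-1)H_\delta(z)dz=-\tfrac12u^2\chi(\delta u)+O(\delta^L).$$
The second moment of $H$ is $1$ and all its other moments vanish. A Taylor expansion of $e^z$ thus gives $\int(e^z-1)H_\delta=\frac12+O(\delta^L)$. The two characteristic exponents therefore differ by
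$$-\tfrac12\theta u^2(1-\chi(\delta u))+O\big(\delta^L(1+|u|)\big).$$
Both have real part at most $-u^2/2$. Fourier inversion gives
$$\|p_1-p_0\|_\infty\le C\tau\int\big(u^21_{\{|u|>1/\delta\}}+\delta^L(1+|u|)\big)e^{-\tau u^2/2}du\le C\big(\tau^{-1/2}T^{A/4}+\delta^L\big).$$
This is at most $CT^{2K}$ for large $A$ and $L$.

Finally, $\int e^{3|y|}p_j(y)dy\le C$. By Cauchy–Schwarz,
$$\int(1+e^y)|p_1-p_0|\le\|p_1-p_0\|_\infty^{1/2}\int(1+e^y)\sqrt{p_0+p_1}\le CT^K.\qquad∎$$

We fix $K$ large, depending on $R$, $\alpha$ and $\gamma$. This fixes $A$, $\delta_T$ and $\delta_{1/n}$.

**Lemma 7 (options).** *For small $c$ and $|w_1|\le1/8$, the laws of the option data under $P_w^0$ and $P_w^1$ are within $1/4$ in total variation in each of the following cases.*

*(O1) From time $1$ on, the compensators are $F_r$ and $F_r-\theta H_\delta$, with $\delta\le\delta_T$ and $\theta\le c\delta^{2-r}$.*

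*(O2) From time $1$ on, both compensators are $F_*$, and $\theta\le c\,e_T|\ln T|^{-5/4}$.*

Case (O2) is the perturbation of [14, Theorem 5], here for exactly proportional errors.

*Proof.* Let $\kappa^0$ and $\kappa^1$ be the two price functions, and put $Q=\sum_j\ln^2(\kappa^1(k_j)/\kappa^0(k_j))$. When $Q\le1$, the Kullback–Leibler divergence between the two Gaussian laws is at most $CQ$. By Pinsker's inequality it suffices to make $Q$ small.

We first bound the prices from below, for a Lévy density $F\in\{F_r,F_*\}$ and a variance $V\in[1,3]$. Consider the event that exactly one jump exceeds $1$ in absolute value, that it lies between $2$ and $3$ units beyond $k$, and that the rest of $X$ lies in $[-1,1]$. It gives
$$\kappa(k)\ge cTe^kF(|k|+3).\tag{5.13}$$

In case (O1), this bound exceeds a fixed power of $T$ on the whole grid, and $N$ is at most a power of $1/T$. The payoffs are bounded by $1+e^X$. So Lemma 6 gives $Q\to0$ when $K$ is large.

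In case (O2), let $p$ be the density of $X$. Then $\partial_V\kappa(k)=\frac12Te^kp(k)$. Write $p=p^c+p^d$, where $p^c$ is the part with no jumps. We have $F_**F_*\le CF_*$ and $F_*(k-y)\le Ce^{5|y|}F_*(k)$. Summing over the number of jumps gives $p^d\le CTF_*$.

The part $p^c$ is a multiple of a normal density with mean $O(T)$ and variance $VT$. For $|k|>5\sqrt{T|\ln T|}$ it also satisfies $p^c(k)\le CTF_*(k)$. For smaller $|k|$, we have $p^c\ge cp^c(k)$ within distance $\sqrt{T/|\ln T|}$ of $k$, so that $\kappa(k)\ge ce^kp^c(k)T/|\ln T|$. Together with (5.13), these bounds give
$$|\partial_V\ln\kappa(k)|\le C|\ln T|\,1_{\{|k|\le5\sqrt{T|\ln T|}\}}+CT.$$
Summing over the grid, $Q\le C\theta^2e_T^{-2}|\ln T|^{5/2}\le Cc^2$. ∎

**Lemma 8 (returns).** *For small $c$, the laws of the returns under $P_w^0$ and $P_w^1$ are within $1/4$ in total variation in each of the following cases.*

*(R1) The level shift is used. Before time $1$ the compensators are $F_r$ and $F_r-\theta H_\delta$, with $\delta\le\delta_{1/n}$ and $\theta\le c\delta^{2-r}$.*

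*(R2) The ramp is used, and $\theta\le cn^{-1/4}$. Before time $1$ the compensators are either identical, or equal to $F_r$ and $F_r-\theta\ell(s)H_\delta$ with*
$$0\le\ell\le1,\qquad\theta\le c\delta^{2-r},\qquad\theta^2\delta^{r-4}\int_0^1\ell^2\le c^2.$$

*Proof.* Given $\widetilde W$, the returns are independent. In case (R1), apply Lemma 6 to each return, with $V$ the average variance over its interval. The distance is at most $CnT^K\to0$.

In case (R2), reveal in addition the jump measure on $[0,1]$. The divergence between Poisson laws with intensities $\lambda F$ and $F$ is at most $\iint(\lambda-1)^2dF\,ds$. By (5.12) this is at most $Cc^2$.

Now subtract from each return its jump part, compensated as in model 0. What remains are independent Gaussian variables, independent of the jumps, with variances of order $1/n$. Between the two models their means differ by $O(\theta/n)$. Their variances differ by at most $C\int\varphi$, the integral being over the corresponding interval. By Jensen's inequality, their total divergence is at most
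$$C\Big(\theta^2+n\int_0^1\varphi^2\Big)\le C(\theta^2+n\theta^4)\le Cc^2.$$
Pinsker's inequality concludes the proof. ∎

### 5.6. Proof of Theorem 4

*Lower bounds.* We apply Lemma 5 three times.

(i) Combine (R1) and (O1), with $\delta=\delta_T\wedge\delta_{1/n}$ and compensators constant in time. This gives the lower bound $\big((T\wedge n^{-1})/|\ln T|\big)^{1-r/2}$.

(ii) Combine (R2) and (O2), with compensator $F_*$ throughout. This gives the lower bound $n^{-1/4}\wedge e_T|\ln T|^{-5/4}$.

(iii) Combine (R2) and (O1), with
$$\delta=\delta_T,\qquad h=\delta^{r/2},\qquad\ell(s)=\big(1-(1-s)^+/h\big)^+,\qquad\theta=c\,(n^{-1/4}\wedge\delta^{2-3r/4}).$$
Then $\theta^2\delta^{r-4}\int_0^1\ell^2\le\theta^2\delta^{r-4}h\le c^2$. In model 1 we have $\lambda_s=1-\theta\ell(s)H_\delta/F_r$. By (5.12),
$$|\lambda_s-\lambda_{s'}|^2\le C\theta^2\delta^{2r-4}|s-s'|/h\le Cc^2|s-s'|,$$
so A2-r holds. This gives the lower bound $n^{-1/4}\wedge(T/|\ln T|)^{1-3r/8}$.

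The maximum of these three bounds is $\rho$, up to logarithms. Under the conditions of part (b), the third bound equals $(T/|\ln T|)^{1-3r/8}$. For part (c), keep (i) and (ii), and in (iii) take $\ell\equiv1$ and $\theta=c(n^{-1/4}\wedge\delta^{2-r/2})$.

*Upper bounds.* Put $L_n=n^{-1/4}\ln n$. Projection onto an interval is $1$-Lipschitz, so
$$|V^*-V_1|\le\min\Big\{|\tilde V-V_1|+L_n,\ \ |\hat V-V_1|+\big(|\tilde V-V_1|-L_n\big)^+\Big\}.$$
By Theorem 2, the positive part is $O_p((v_{1/n}\wedge v_T)^{2-r})$. Theorem 2 and (3.4) now give part (a).

For part (b), use $\hat V$ with $q=c|\ln T|$. For small $c$, the first and third terms of (3.3) are smaller than $T^{1-3r/8}$ by a power of $T$. The second term is at most $Cu^{-2+3r/4}\le C(T/|\ln T|)^{1-3r/8}$.

For part (c), take $q=1$ and replace $\hat h$ by $\lfloor n/2\rfloor/n$. The case $v>1/u$ of Section 5.2 is unchanged. In the other case, the terms $B/\sqrt n$ in (5.9) and $B\sqrt h$ in (5.10) arise only from the time variation of $\lambda$, and are now absent. The correction then has error $O_p(d+u^{-1}\sqrt{B+d})=O_p(d+T^{1-r/4})$. Combine this with (5.8) and project as above. ∎

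### 5.7. Proof of Theorem 5

The bound (5.8) uses A2 only on $[1,2]$, and (5.11) uses it only on $[0,1)$. Hence $\hat V^o$ with $q=1$ achieves $\rho^o$, and $\hat V^{hf}$ achieves $\rho^{hf}$, on $\mathcal G^\circ(r,R)$ and so also on $\mathcal G(r,R)$.

For the lower bounds, put
$$\theta^o=c\big(e_T|\ln T|^{-5/4}\vee\delta_T^{2-r}\big),\qquad\theta^{hf}=c\big(n^{-1/4}\vee\delta_{1/n}^{2-r}\big).$$
For every $\theta\le\theta^o$, one of (O1) and (O2) applies. For every $\theta\le\theta^{hf}$, either (R1) applies, or (R2) applies with identical compensators. Taking the compensators constant on $[0,2]$, Lemma 5 shows that $\theta^o$ and $\theta^{hf}$ are lower bounds on $\mathcal G(r,R)$ for the respective single sources.

In $\mathcal G^\circ(r,R)$ the compensators before and after time $1$ can be chosen separately. Any case of Lemma 7 can therefore be paired with any case of Lemma 8, and $\theta^o\wedge\theta^{hf}$ is a lower bound for the joint data. ∎
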